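# How Many Source Norms Make a Capra-Convex Set Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex cone of $\mathbb R^n$ is Capra-convex for every source norm, but a Capra-convex set need not be convex. We determine how many source norms a converse requires. Consider the pointed closed cones whose directions can be linked by steps of angle at most $\theta$, with $n\ge2$. The least number of source norms for which simultaneous Capra-convexity forces such a cone to be convex is exactly $n$ for $0<\theta<\pi/2$, and exactly $2n-1$ for $\theta=\pi/2$. It is of order $n/(\pi-\theta)$, up to absolute constants, for all $\theta\in(0,\pi)$. These lower bounds hold for arbitrary norms. For $n\geq3$, we treat two further classes. For pointed closed cones with a connected set of directions, $n$ weighted $\ell_\infty$ norms suffice, whereas $n-1$ norms, each rotund or semialgebraic, never do. For closed cones with connected dense interior, three polyhedral norms suffice, whereas two polyhedral norms never do.

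**Keywords** Capra-coupling; Source norm; Spherical convexity; Borsuk–Ulam theorem; Gaussian correlation inequality

## 1 Introduction

It has long been known that convexity can be recovered from partial information on a set. By the theorem of Tietze and Nakajima, dating from 1928, a closed connected subset of $\mathbb R^n$ is convex as soon as it is locally convex [14, 2]. Abstract convexity supplies other kinds of partial information, and one may ask how much of it is needed to get usual convexity back.

We study this question for Capra-convexity. This notion was introduced by Chancelier and De Lara to analyze the $\ell_0$ pseudonorm [5], and it depends on a norm, called the source norm. Chancelier, De Lara, Le Franc and Rakotomandimby have recently characterized Capra-convex sets [6]. They prove that closed convex cones are Capra-convex whatever the source norm [6, Corollary 2.6], and they deduce a link with spherical convexity [6, Proposition 2.10]. They also show that the converse fails, as a certain union of three rays is Capra-convex for the $\ell_2$ norm. However, the same cone is not Capra-convex for the $\ell_\infty$ norm [6, §3.1]. Since one source norm can reveal a nonconvexity that another one misses, we ask:

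<p align="center"><i>how many source norms make a Capra-convex set convex?</i></p>

No finite number is enough for all cones. The table gives our answers for the classes defined in §1.1. All upper bounds are obtained with polyhedral norms.

| Class of closed cones in $\mathbb R^n$ | Least number of norms | Lower bound proved for |
|---|---|---|
| pointed, $\theta$-connected, $0<\theta<\pi/2$ | $n$ | all norms |
| pointed, $\pi/2$-connected | $2n-1$ | all norms |
| pointed, $\theta$-connected, $0<\theta<\pi$ | of order $n/(\pi-\theta)$ | all norms |
| pointed, connected ($n\ge3$) | $n$ | rotund or semialgebraic norms |
| connected dense interior ($n\ge3$) | $3$ | polyhedral norms |

To our knowledge, this question has not been studied before. Apart from [6], the closest results concern hyperplane tessellations in one-bit sensing [10], and we compare them with ours in §2.4.

We first fix notation in the rest of §1. Second, we state the main results in §2. Third, we give two examples in §3. The longer proofs are gathered in Appendix A.

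### 1.1 Cones and norms

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\Sigma$ for its unit sphere, and $D(u,r)$ for the closed Euclidean ball of center $u$ and radius $r$. Angles between nonzero vectors are Euclidean and lie in $[0,\pi]$. We set $\operatorname{pos}(X)=\{\lambda x:\lambda\ge0,\ x\in X\}$.

A *cone* is a nonempty set $K$ with $\lambda K\subseteq K$ for all $\lambda>0$. It need not be convex. We call a closed cone $K$

- *pointed* if $K\cap(-K)=\{0\}$;
- *$\theta$-connected* if any two points of $K\cap\Sigma$ are linked in $K\cap\Sigma$ by a *$\theta$-chain*, that is, a finite sequence whose consecutive terms make an angle at most $\theta$;
- *connected* if $K\cap\Sigma$ is connected, in which case $K$ is $\theta$-connected for every $\theta>0$;
- *thick* if its interior is connected and dense in $K$.

Let $\|\cdot\|$ be a norm. Two vectors $a,b$ are *aligned* if $\|a+b\|=\|a\|+\|b\|$. With any $y$ such that $\langle y,\cdot\rangle\le\|\cdot\|$, we associate the closed convex cone
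$$C_y=\{x:\langle y,x\rangle=\|x\|\},$$
and we say that $y$ is *norming* for the points of $C_y$. Every point has a norming vector. By considering one for $a+b$, we see that
$$a,b\text{ are aligned}\iff a,b\text{ have a common norming vector}.\tag{1}$$
In particular, alignment depends only on the rays of $a$ and $b$. As $2\|x\|\le\|v+x\|+\|v-x\|$, we also have
$$v+x,\ v-x\text{ are aligned}\implies\|x\|\le\|v\|.\tag{2}$$

A norm is *rotund* if aligned nonzero vectors always lie on the same ray. It is *polyhedral* if it is a maximum of finitely many linear forms, and *semialgebraic* if its graph is a semialgebraic set. Polyhedral norms are semialgebraic, and each $\ell_p$ norm, $1\le p\le\infty$, is rotund or polyhedral.

### 1.2 Basic notions in Capra-convexity

Let $S$ be the unit sphere of a source norm $\|\cdot\|$, and let $S^{(0)}=S\cup\{0\}$. The Capra coupling of $x$ and $y$ is $\langle x,y\rangle/\|x\|$ if $x\ne0$, and $0$ otherwise. A set is *Capra-convex* if its indicator function equals its biconjugate for this coupling. We only need the following characterization [6, Theorem 2.3]: a nonempty set $K$ is Capra-convex if and only if it is a cone and
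$$K\cap S^{(0)}=\overline{\operatorname{co}}\big(K\cap S^{(0)}\big)\cap S^{(0)}.\tag{3}$$
We work with closed cones. Cones deprived of the origin are discussed in Remark 2.7.

## 2 Families of source norms that detect convexity

In §2.1, we define and characterize the families that detect convexity, and in §2.2 we estimate their least size. We turn to connected cones in §2.3, and to the comparison with hyperplane tessellations in §2.4.

### 2.1 Definition and characterization

**Definition 2.1.** A family of source norms *detects convexity* in a class of closed cones if every cone of the class that is Capra-convex for each norm of the family is convex. For $\theta\in(0,\pi)$, we denote by $N(n,\theta)$ the least size of a family that detects convexity among the pointed $\theta$-connected closed cones of $\mathbb R^n$.

**Proposition 2.2.** *Let $\theta\in(0,\pi)$. For a nonempty family of source norms, the following are equivalent:*

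1. *it detects convexity among pointed $\theta$-connected closed cones;*
2. *it detects convexity among unions of two closed rays making an angle at most $\theta$;*
3. *any two nonzero vectors making an angle at most $\theta$ are aligned for some norm of the family.*

**Proof.** Clearly 1 implies 2. Suppose that $a,b$ violate 3. Then $\operatorname{pos}(\{a,b\})$ is not convex, and it is Capra-convex for each norm by Lemma A.1. Thus 2 implies 3.

Finally, assume 3, and let $K$ be a cone as in 1 which is Capra-convex for each norm. By Lemma A.1, the set $K\cap\Sigma$ contains the minor arc between any two of its points making an angle at most $\theta$. By Lemma A.2, $K$ is convex. ∎

Thus $N(n,\theta)$ is also the answer for every intermediate class, such as the closed cones of angular diameter at most $\theta$.

### 2.2 Main results on the number of source norms

Our principal result gives the order of $N(n,\theta)$, uniformly in both parameters.

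**Theorem 2.3.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\theta\in(0,\pi)$,*
$$\frac{n}{17\cos(\theta/2)}\ \le\ \max\Big\{n,\ \frac{n-1}{8}\tan\frac\theta2\Big\}\ \le\ N(n,\theta)\ \le\ \frac{Cn}{\cos(\theta/2)}.\tag{4}$$
*The upper bound is achieved with polyhedral norms.*

Since $(\pi-\theta)/\pi\le\cos(\theta/2)\le(\pi-\theta)/2$, the order is $n/(\pi-\theta)$. Up to the right angle, we obtain exact values.

**Theorem 2.4 (jump at the right angle).** *For every $n\ge2$, there is $\eta_n>0$ such that*
$$N(n,\theta)=\begin{cases}n&\text{if }0<\theta<\pi/2,\\ 2n-1&\text{if }\pi/2\le\theta\le\pi/2+\eta_n.\end{cases}$$
*Both values are achieved with polyhedral norms.*

### 2.3 Connected cones and relationship with spherical convexity

The counterexamples behind the above lower bounds are disconnected, like the three rays of [6]. One could hope that excluding them would save norms. For rotund or semialgebraic norms, the number $n$ cannot be lowered.

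**Theorem 2.5 (connected cones).** *Let $n\ge3$.*

1. *The $n$ source norms*
$$\|x\|_{(i)}=\max\{2|x_i|,\|x\|_\infty\},\qquad i=1,\dots,n,\tag{5}$$
*detect convexity among pointed connected closed cones.*
2. *Given at most $n-1$ source norms, each rotund or semialgebraic, there is a nonconvex pointed connected closed cone which is Capra-convex for all of them. It can be taken as the union of two closed convex cones with nonempty interiors that meet along a ray.*

A nonempty set $X\subseteq\Sigma$ is spherically-convex, in the sense of [6, §2.2.3], exactly when $\operatorname{pos}(X)$ is convex and pointed. Item 1 therefore turns the link found in [6] into a characterization. A nonempty closed set $X\subseteq\Sigma$ is spherically-convex if and only if it is connected, it has no antipodal pair, and $\operatorname{pos}(X)$ is Capra-convex for the $n$ norms (5).

The cone in Item 2 is pinched along a ray. If the interior is required to be connected and dense, the dependence on the dimension disappears.

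**Proposition 2.6 (thick cones).** *Let $n\ge3$. There are three polyhedral source norms that detect convexity among thick closed cones. No two polyhedral source norms do so.*

**Remark 2.7.** Removing the origin does not affect these conclusions. If $K$ is Capra-convex, then $K\cup\{0\}$ is closed [6, Corollary 2.4], and it is Capra-convex by Lemma A.1. Conversely, each counterexample $K$ constructed for the above results lies, apart from the origin, in an open half-space whose boundary contains $0$. Hence $0\notin\overline{\operatorname{co}}(K\cap S)$, and (3) shows that $K\setminus\{0\}$ is Capra-convex too. In particular, the lower bounds apply to conical hulls of compact sets $X$ with $0\notin\operatorname{co}(X)$, which is the setting of [6, Proposition 2.7].

### 2.4 Relationship with hyperplane tessellations

Set $\varepsilon=\pi-\theta$. Suppose that $m$ hyperplanes through the origin are such that any two vectors making an angle at least $\varepsilon$ are strictly separated by one of them. Then Lemma A.4 yields $N(n,\theta)\le m$. For small $\varepsilon$, counting the cells of the tessellation shows that order $n/\varepsilon$ hyperplanes are necessary, and independent Gaussian hyperplanes achieve this up to a logarithmic factor [10, Theorems 1 and 2].

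Cell counting does not bound the number of norms, because a single unit ball may have arbitrarily many faces. The main content of Theorem 2.3 is that this freedom gains at most a constant factor. We replace counting by Gaussian measure estimates. Bounding the measure of an intersection by a correlation inequality is a familiar device in vector balancing [8]. Here, the radii of the intersected balls are the norms of a second Gaussian vector.

For the upper bound, we group hyperplanes into pencils, as is done for quantized phase measurements [4]. We claim no novelty for this idea.

## 3 Examples

We first compute $N(2,\theta)$, and then explain why we consider pointed cones.

### 3.1 Source norms in the plane

**Example 3.1.** *For all $\theta\in(0,\pi)$, we have $N(2,\theta)=\lfloor\pi/(\pi-\theta)\rfloor+1$.*

**Proof.** Identify opposite directions, so that directions form a circle of length $\pi$. For a given norm, the edges of the unit ball subtend arcs with disjoint interiors and lengths $l_j<\pi$. The midpoints of the arcs of length $\theta$ contained in them form a set of measure $\sum_j(l_j-\theta)_+<\pi-\theta$. By Proposition 2.2, a detecting family of size $m$ satisfies $m(\pi-\theta)>\pi$.

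Conversely, under this inequality, every closed arc of length at most $\theta$ misses one of $m$ equally spaced lines through the origin. Lemma A.4 applies to the normals of these lines. ∎

### 3.2 A nonpointed cone that escapes any given finite family

**Example 3.2.** *Fix finitely many source norms and orthonormal vectors $u,w$. For small $\delta>0$, the connected nonconvex closed cone*
$$W_\delta=\{z\in\operatorname{span}(u,w):\langle w,z\rangle\le\delta|\langle u,z\rangle|\}$$
*is Capra-convex for all of these norms.*

**Proof.** The complement of $W_\delta$ in its plane is the open convex sector bounded by the rays of $\delta w\pm u$. A segment that enters and leaves this sector crosses both rays. Therefore,
$$a,b\in W_\delta,\ a+b\notin W_\delta\implies[a,b]\text{ contains positive multiples of both }\delta w\pm u.\tag{6}$$
If such $a,b$ were aligned, then so would be $\delta w\pm u$, by (1). Then (2) would give $\|u\|\le\delta\|w\|$, which is false for small $\delta$. We conclude by Lemma A.1. ∎

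## 4 Conclusion

We have measured how far the implication from convexity to Capra-convexity can be reversed. Among pointed $\theta$-connected closed cones, a converse requires $n$ source norms below the right angle, $2n-1$ at the right angle, and order $n/(\pi-\theta)$ in general. We do not know whether the lower bounds in Theorem 2.5 and Proposition 2.6 remain true for arbitrary norms. The exact value of $N(n,\theta)$ for $n\ge3$ and general obtuse $\theta$ is also left open.

## A Appendix: proofs

### A.1 Generic lemmas

We start with an elementary reformulation of (3).

**Lemma A.1.** *A Capra-convex set contains the sum of any two of its aligned points. Conversely, a closed cone with this property is Capra-convex.*

**Proof.** If $a,b\neq0$ are aligned, then $(a+b)/\|a+b\|$ lies on $S$ and is a convex combination of $a/\|a\|$ and $b/\|b\|$. So (3) gives the first claim.

Conversely, let $K$ be a closed cone with the property. The set $K\cap S^{(0)}$ is compact and contains $0$, and its convex hull is closed. Let $x\in S$ be a convex combination $\sum_j\lambda_jx_j$ with $\lambda_j>0$ and $x_j\in K\cap S^{(0)}$. If $y$ is norming for $x$, then
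$$1=\sum_j\lambda_j\langle y,x_j\rangle\le\sum_j\lambda_j\|x_j\|\le1,$$
so that all $x_j$ lie in $C_y$. Each partial sum of $\sum_j\lambda_jx_j$ is thus aligned with the next term. By induction $x\in K$, which proves (3). ∎

The next lemma is a spherical form of the Tietze–Nakajima theorem, with the classical proof by shortest paths (see [2]).

**Lemma A.2.** *Let $\theta\in(0,\pi)$, and let $X\subseteq\Sigma$ be compact, with no antipodal pair. Suppose that $X$ contains the minor arc between any two of its points making an angle at most $\theta$. Then it contains the minor arc between any two points linked by a $\theta$-chain in $X$.*

**Proof.** The two points are joined by a rectifiable path in $X$, hence by a shortest one, by the Arzelà–Ascoli theorem. By minimality, each subpath of length at most $\theta$ is the minor arc between its endpoints. So the path runs along one great circle, in one direction. Its length is less than $\pi$, as $X$ has no antipodal pair. ∎

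For a norm, let $U$ be the union of the interiors of the cones $C_y$. This is the open symmetric set of points near which the norm is linear, and $0\notin U$. For $x\ne0$, let
$$L(x)=\{u: x+su\text{ and }x-su\text{ are aligned for some }s>0\}.$$
For a family of norms $\|\cdot\|_i$, $i=1,\dots,m$, we write $U_i$ and $L_i(x)$.

**Lemma A.3.**

1. *The set $L(x)$ is a linear subspace containing $x$. It is proper if $x\notin U$.*
2. *Every subspace of dimension at least $m+1$ contains a unit vector outside $U_1\cup\dots\cup U_m$.*
3. *If a compact set $X\subseteq\Sigma$ lies in $U_1\cup\dots\cup U_m$, there is $\theta>0$ such that any two points of $X$ making an angle at most $\theta$ are aligned for one of the norms.*

**Proof.** 1. Fix $y$ norming for $x$. We have $\|x\pm su\|\ge\langle y,x\pm su\rangle$, and the two right-hand sides add up to $2\|x\|$. So $u\in L(x)$ if and only if $x\pm su\in C_y$ for some $s>0$. As $C_y$ is a convex cone, these vectors form a subspace containing $x$. It equals $\mathbb R^n$ only if $x$ is interior to $C_y$.

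2. For $x\in U_i$, let $\epsilon_i(x)$ be the sign of the first nonzero coordinate of the gradient of $\|\cdot\|_i$ at $x$. This sign is odd and locally constant on $U_i$. Set $g_i(x)=\epsilon_i(x)\operatorname{dist}(x,\mathbb R^n\setminus U_i)$ on $U_i$, and $g_i=0$ elsewhere. The function $g_i$ is continuous and odd, and it vanishes exactly outside $U_i$. By the Borsuk–Ulam theorem [12], $m$ continuous odd functions on an $m$-dimensional sphere have a common zero.

3. Take a Lebesgue number for the cover of $X$ by the interiors of the cones $C_y$ of the $m$ norms, and use (1). ∎

**Lemma A.4.** *Let $\theta\in(0,\pi)$ and $y_1,\dots,y_m\in\mathbb R^n$. Suppose that $\max_i\langle y_i,a\rangle\langle y_i,b\rangle>0$ for all $a,b\in\Sigma$ making an angle at most $\theta$. Then some $m$ polyhedral norms satisfy Item 3 of Proposition 2.2 for an angle $\theta'>\theta$.*

**Proof.** By compactness, there are $\mu>0$ and $\theta'\in(\theta,\pi)$ such that the maximum is at least $\mu$ whenever the angle is at most $\theta'$. Set $\delta=\mu/\max_i|y_i|$ and
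$$\|x\|_i=\max\{|\langle y_i,x\rangle|,\ \delta\|x\|_\infty\}.$$
If $a,b\in\Sigma$ and $\langle y_i,a\rangle\langle y_i,b\rangle\ge\mu$, the two factors have the same sign and modulus at least $\delta$. So $y_i$ or $-y_i$ is norming for both $a$ and $b$. ∎

### A.2 Proof of Theorem 2.3

We use Item 3 of Proposition 2.2 throughout. The first inequality in (4) follows from $1/\cos(\theta/2)\le1+\tan(\theta/2)$ and $n\le2(n-1)$.

**The bound $N(n,\theta)\ge n$.** Given $m\le n-1$ norms, Lemma A.3 provides $x\in\Sigma$ outside all $U_i$, and then $u$ outside all the proper subspaces $L_i(x)$. For every $s>0$, the vectors $x\pm su$ are aligned for none of the norms. Their angle tends to $0$ with $s$.

**The bound $N(n,\theta)\ge\frac{n-1}8\tan\frac\theta2$.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We use two theorems on closed convex sets $A,A'$ that are symmetric about the origin.

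- *Gaussian correlation inequality* (Royen [13]): $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$.
- *S-inequality* (Latała and Oleszkiewicz [11]): if the strip $P=\{|x_1|\le a\}$ satisfies $\gamma(P)=\gamma(A)$, then $\gamma(tA)\ge\gamma(tP)$ for all $t\ge1$.

The function $a\mapsto\log\gamma(\{|x_1|>a\})$ is concave on $[0,\infty)$ and vanishes at $0$. Hence the S-inequality gives
$$\gamma(tA)\ge1-\big(1-\gamma(A)\big)^t,\qquad t\ge1.\tag{7}$$

Consider $m$ norms satisfying Item 3 of Proposition 2.2, and set
$$d=n-1,\qquad\tau=\cot(\theta/2),\qquad t=e^{-3/2}/\tau.$$
If $t<1$, then $\tan(\theta/2)<8$, and the bound follows from $m\ge n$. So we assume $t\ge1$.

*Step 1: an intersection of balls is thin.* We claim that, for every $x\ne0$,
$$\{v:\|v\|_i<\|x\|_i\text{ for all }i\}\subseteq\{v:\operatorname{dist}(v,\mathbb Rx)<\tau|x|\}.\tag{8}$$
Indeed, suppose that $h=\operatorname{dist}(v,\mathbb Rx)\ge\tau|x|$. The vectors $v\pm x$ have scalar product $|v|^2-|x|^2$ and span a parallelogram of area $2h|x|$. Their angle $\omega\in(0,\pi)$ thus satisfies
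$$\cot\omega=\frac{|v|^2-|x|^2}{2h|x|}\ge\frac12\Big(\frac h{|x|}-\frac{|x|}h\Big)\ge\frac12\Big(\tau-\frac1\tau\Big)=\cot\theta.$$
So $\omega\le\theta$, and $v\pm x$ are aligned for some $i$. By (2), $\|x\|_i\le\|v\|_i$, which proves the claim.

*Step 2: comparing measures.* Let $F_i(r)=\gamma(\{\|\cdot\|_i\le r\})$. We dilate (8) by $t$. Since spheres are null sets, the correlation inequality bounds the measure of the left-hand side from below by $\prod_iF_i(t\|x\|_i)$. The right-hand side is a cylinder over a $d$-dimensional ball of radius $t\tau|x|$. Its measure is at most $(2\pi)^{-d/2}$ times the volume of that ball. Therefore, for all $x\ne0$,
$$\sum_{i=1}^m\log F_i(t\|x\|_i)\le\frac d2\log\frac{t^2\tau^2|x|^2}{2}-\log\Gamma\Big(\frac d2+1\Big).\tag{9}$$

*Step 3: averaging over $x$.* Let $x$ have law $\gamma$. As $F_i$ is the continuous distribution function of $\|x\|_i$, the variable $1-F_i(\|x\|_i)$ is uniform on $(0,1)$, whatever the norm. By (7),
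$$\mathbb E\log F_i(t\|x\|_i)\ge\int_0^1\log(1-w^t)\,dw=-\sum_{j\ge1}\frac1{j(jt+1)}\ge-\frac{\pi^2}{6t}.$$
For the right-hand side of (9), we use Jensen's inequality $\mathbb E\log|x|^2\le\log n$ and Stirling's bound $\Gamma(\frac d2+1)\ge\sqrt{\pi d}\,(\frac d{2e})^{d/2}$. Its expectation is at most
$$d\log(\sqrt e\,t\tau)+\frac d2\log\Big(1+\frac1d\Big)-\frac12\log(\pi d)\le-d+\frac12-\frac12\log\pi\le-d.$$
Thus $m\pi^2/(6t)\ge d$, that is,
$$m\ge\frac{6}{\pi^2e^{3/2}}\,(n-1)\tan\frac\theta2\ge\frac{n-1}8\tan\frac\theta2.$$

**The upper bound.** For an orthonormal pair $(u,v)$, let $R(u,v)$ be the set of $(p,q)\in\mathbb R^{2n}$ such that each of
$$\langle p,u\rangle-1,\qquad\langle p,v\rangle,\qquad\langle q,u\rangle,\qquad\langle q,v\rangle-1$$
has modulus at most $1/6$. All these sets have the same standard Gaussian measure $\beta>0$, which does not depend on $n$. They are intersections of eight half-spaces of $\mathbb R^{2n}$, so they form a class of VC-dimension $V=O(n)$ [3]. By the $\varepsilon$-net theorem [9, 3], some set of $O\big((V/\beta)\log(2/\beta)\big)$ points meets every member of the class that has measure at least $\beta$. Hence some set $M$ of at most $C_0n$ points, with $C_0$ absolute, meets every $R(u,v)$.

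Let $\sigma=\cos(\theta/2)$. Consider the vectors
$$q-\lambda p,\qquad(p,q)\in M,\quad\lambda\in\sigma\mathbb Z\cap[-1,1].$$
There are at most $3C_0n/\sigma$ of them, and we check that they satisfy the assumption of Lemma A.4.

Two unit vectors making an angle at most $\theta$ can be written $cv\pm su$, with $(u,v)$ orthonormal, $c\ge\sigma$ and $0\le s\le1$. Take $(p,q)\in M\cap R(u,v)$. The number $\lambda_0=\langle q,u\rangle/\langle p,u\rangle$ has modulus at most $1/5$, so some $\lambda\in\sigma\mathbb Z\cap[-1,1]$ satisfies $|\lambda-\lambda_0|\le\sigma/2$. For $y=q-\lambda p$, we get $|\langle y,u\rangle|\le7\sigma/12$ and $\langle y,v\rangle\ge2/3$. Therefore
$$\langle y,cv\pm su\rangle\ge\frac{2\sigma}3-\frac{7\sigma}{12}>0.\qquad∎$$

### A.3 Proof of Theorem 2.4 (jump at the right angle)

**Acute angles.** If $\theta<\pi/2$, two vectors making an angle at most $\theta$ satisfy $\sum_ia_ib_i>0$. So Lemma A.4 applies to the canonical basis. Together with Theorem 2.3, this gives $N(n,\theta)=n$.

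**Upper bound at the right angle.** Take $z_1,\dots,z_{2n-1}$, any $n$ of which are linearly independent. Set $G=\sum_iz_iz_i^\top$ and $y_i=G^{-1/2}z_i$. For unit vectors $a,b$ making an angle at most $\pi/2$, we have
$$\sum_i\langle y_i,a\rangle\langle y_i,b\rangle=\langle a,b\rangle\ge0.$$
Each of $a$ and $b$ is orthogonal to at most $n-1$ of the $y_i$, so the terms do not all vanish. (The same count is used in real phase retrieval [1].) Hence one term is positive, and Lemma A.4 gives $N(n,\theta')\le2n-1$ for some $\theta'>\pi/2$.

**Lower bound at the right angle.** Consider $m$ norms satisfying Item 3 of Proposition 2.2 for $\theta=\pi/2$, so that $m\ge n$. By Lemma A.3, there is $x\in\Sigma$ outside $U_1\cup\dots\cup U_{n-1}$. Let $I=\{i:x\in U_i\}$. As $|I|\le m-(n-1)$, it suffices to prove that $|I|\ge n$. For $i\in I$, let $y_i$ be the unique norming vector of $x$ for $\|\cdot\|_i$.

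For $i\notin I$, the proper subspace $L_i(x)$ contains $x$, so it does not contain $x^\perp$. The vectors of $x^\perp$ that lie outside all these subspaces are thus dense in $x^\perp$. Let $u$ be such a vector, of unit length, and let $s>0$. The vectors $a=x-su$ and $b=u+sx$ are orthogonal, so they have a common norming vector $y$ for some norm $\|\cdot\|_i$. The identity
$$(1+s^2)(x+ru)=(1-sr)\,a+(s+r)\,b$$
shows that $y$ is norming for $x+ru$ when $|r|$ is small. Hence $u\in L_i(x)$, which forces $i\in I$ and $y=y_i$. In particular, $\langle y_i,u+sx\rangle=\|u+sx\|_i$.

Letting $s\to0$ along a sequence on which $i$ is constant, we get $\langle y_i,u\rangle=\|u\|_i$. By homogeneity and density,
$$\text{every nonzero }u\in x^\perp\text{ satisfies }\langle y_i,u\rangle=\|u\|_i>0\text{ for some }i\in I.\tag{10}$$
If $|I|\le n-1$, the linear map $u\mapsto(\langle y_i,u\rangle)_{i\in I}$ on $x^\perp$ either has a nontrivial kernel or is bijective. In both cases, some nonzero $u$ has $\langle y_i,u\rangle\le0$ for all $i\in I$, contradicting (10).

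So $N(n,\pi/2)\ge2n-1$. The theorem follows, because $N(n,\theta)$ is nondecreasing in $\theta$. ∎

### A.4 Proof of Theorem 2.5 (connected cones)

**Proof of Item 1.** Let $x\in\Sigma$, and choose $i$ with $|x_i|=\|x\|_\infty$. For $z$ near $x$, we have $\|z\|_{(i)}=2\operatorname{sign}(x_i)z_i$, so that $x\in U_i$. By Item 3 of Lemma A.3 and Proposition 2.2, the norms (5) detect convexity among pointed $\theta$-connected closed cones, for some $\theta>0$. This class contains the pointed connected closed cones. ∎

For Item 2, we must exclude aligned pairs at all small scales at once.

**Lemma A.5.** *Let $\|\cdot\|$ be rotund or semialgebraic, and let $x\ne0$ lie outside $U$. For Lebesgue-almost every $u\in\mathbb R^n$, there is $\eta>0$ such that $x+su'$ and $x-tu''$ are not aligned whenever $s,t\in(0,\eta]$ and $u',u''\in D(u,\eta)$.*

**Proof.** Suppose that the norm is rotund and that $u\notin\mathbb Rx$. Take a linear form vanishing at $x$ and positive at $u$. For small $\eta$, it is positive at $x+su'$ and negative at $x-tu''$. So these vectors are nonzero and lie on different rays.

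Suppose now that the norm is semialgebraic. Fix $y_0$ norming for $x$, and set
$$f(z)=\|x+z\|-\langle y_0,x+z\rangle.$$
This function is convex, nonnegative and semialgebraic, with $f(0)=0$. By the Puiseux expansion of one-variable semialgebraic functions (see [7]), for each $u$, either $f(su)=0$ for all small $s>0$, or
$$f(su)\sim cs^\alpha\quad\text{as }s\downarrow0,\qquad\text{for some }c>0,\ \alpha\in\mathbb Q.\tag{11}$$
For $\alpha\in\mathbb Q$, the set $A_\alpha=\{u:f(su)=O(s^\alpha)\text{ as }s\downarrow0\}$ is convex, so its boundary is a null set. The proper subspace $L(x)$ is a null set too. Take $u$ such that neither $u$ nor $-u$ lies in any of these countably many null sets.

As $u\notin L(x)$, the values $f(su)$ and $f(-su)$ do not both vanish for small $s>0$. The conclusion of the lemma is unchanged when $u$ is replaced by $-u$, so we may assume (11).

Then $u$ is interior to $A_\alpha$, and some simplex with vertices in $A_\alpha$ contains a ball $D(u,2r)$. By convexity, $0\le f\le C_1s^\alpha$ on $sD(u,2r)$ for small $s$. It follows that, with $C_2=C_1/r$,
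$$|p|\le C_2s^{\alpha-1}\quad\text{for every subgradient }p\text{ of }f\text{ at a point of }sD(u,r).\tag{12}$$
Choose $0<\eta<\min\{r,\,c/(6C_2)\}$ so small that (12) and $f(su)\ge cs^\alpha/2$ hold for $s\in(0,\eta]$. Using a subgradient at $su$, we get
$$f(su')\ge(c/2-C_2\eta)s^\alpha\qquad\text{for }u'\in D(u,\eta).$$

Suppose that $x+su'$ and $x-tu''$, as in the statement, have a common norming vector $y$. Then $p=y-y_0$ is a subgradient of $f$ at both $su'$ and $-tu''$. Evaluating the two subgradient inequalities at $0$ gives $\langle p,u'\rangle\ge f(su')/s$ and $\langle p,u''\rangle\le0$. Hence
$$(c/2-C_2\eta)\,s^{\alpha-1}\le\langle p,u'-u''\rangle\le2C_2\eta\,s^{\alpha-1},$$
which contradicts the choice of $\eta$. ∎

**Proof of Item 2.** By Lemma A.3, there is $x\in\Sigma$ outside all $U_i$. Choose $u\notin\mathbb Rx$ and $\eta>0$ for which Lemma A.5 holds for all the norms. Let $u_\perp$ be the orthogonal projection of $u$ onto $x^\perp$. Decreasing $\eta$, we may assume that $\eta<|u_\perp|$ and $\eta(|u|+\eta)<1$. Define
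$$K^\pm=\operatorname{pos}\big(\{x\pm su':0\le s\le\eta,\ u'\in D(u,\eta)\}\big),\qquad K=K^+\cup K^-.$$
The two generating sets are compact and convex, have nonempty interiors, and lie in $\{\langle x,\cdot\rangle>0\}$. So $K^\pm$ are closed convex cones with nonempty interiors, and $K$ is pointed. Both cones contain the ray $\mathbb R_+x$, so $K$ is connected. Outside this ray, $\langle u_\perp,\cdot\rangle$ is positive on $K^+$ and negative on $K^-$. Therefore
$$K^+\cap K^-=K\cap\{\langle u_\perp,\cdot\rangle=0\}=\mathbb R_+x.\tag{13}$$

By Lemma A.5, two points of $K$ that are aligned for one of the norms lie both in $K^+$ or both in $K^-$. So $K$ is Capra-convex for each norm, by Lemma A.1.

Finally, as $n\ge3$, there is $w$ orthogonal to $x$ and $u$ with $|w|=\eta$. The points $x+\eta(u+w)$ and $x-\eta(u-w)$ belong to $K$. Their sum $2x+2\eta w$ does not, by (13). So $K$ is not convex. ∎

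### A.5 Proof of Proposition 2.6 (thick cones)

**Three norms suffice.** Take $3n$ vectors $y_{ij}$, with $1\le i\le3$ and $1\le j\le n$, any $n$ of which are linearly independent. Set $\|x\|_i=\sum_j|\langle y_{ij},x\rangle|$. A point outside $U_1\cup U_2\cup U_3$ is orthogonal to three of these vectors. Such points therefore lie in a finite union $Z$ of subspaces of codimension $3$.

Let $K$ be thick and Capra-convex for the three norms. Join two interior points of $K$ by a polygonal path in the interior, with vertices $a_0,\dots,a_k$. After an arbitrarily small perturbation of the vertices, each triple $(a_0,a_j,a_{j+1})$, $1\le j<k$, is linearly independent and spans a subspace that meets $Z$ only at $0$.

We show by induction that $[a_0,a_j]\subseteq K$, which is clear for $j=1$. Assume it for some $j<k$, and let $T$ be the pointed closed convex cone generated by $a_0,a_j,a_{j+1}$. The compact set $X=K\cap T\cap\Sigma$ lies in $U_1\cup U_2\cup U_3$. By Item 3 of Lemma A.3 and Lemma A.1, it satisfies the assumptions of Lemma A.2 for some $\theta>0$. The directions of $a_0$ and $a_{j+1}$ are joined in $X$ by a path through the direction of $a_j$. So Lemma A.2 gives $[a_0,a_{j+1}]\subseteq K$.

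Hence $[a_0,a_k]\subseteq K$. As $K$ is closed, with dense interior, and the perturbation was arbitrarily small, $K$ is convex.

**Two polyhedral norms do not suffice.** For $i=1,2$, write $\|x\|_i=\max_{y\in Y_i}\langle y,x\rangle$ with $Y_i$ finite, and let $Y_i(x)$ be the set of maximizers. Let $\Delta(x)\subseteq x^\perp$ be the set of differences $y-y'$, where $y\ne y'$ both lie in $Y_1(x)$ or both lie in $Y_2(x)$.

There are finitely many possible sets $\Delta(x)$. So the points $x$ for which $\Delta(x)$ has rank at least $3$ lie in finitely many subspaces of codimension at least $3$. A generic three-dimensional subspace meets these only at $0$. Applying Item 2 of Lemma A.3 to it, we find $x\in\Sigma\setminus(U_1\cup U_2)$ for which $\Delta(x)$ has rank at most $2$. Both $Y_1(x)$ and $Y_2(x)$ then have at least two elements.

As $n\ge3$, some plane $P\subseteq x^\perp$ contains $\Delta(x)$. Choose an orthonormal basis $(u,w)$ of $P$, and then $\delta>0$, such that
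$$\delta|\langle g,w\rangle|<|\langle g,u\rangle|\qquad\text{for all }g\in\Delta(x).\tag{14}$$
Let $T=\operatorname{pos}(D(x,r))$, with $r\in(0,1)$ so small that $Y_i(z)\subseteq Y_i(x)$ for all nonzero $z\in T$ and $i=1,2$. Set
$$K=\{z\in T:\langle w,z\rangle\le\delta|\langle u,z\rangle|\}.$$
This is a union of two closed convex cones whose interiors both contain $x-\epsilon w$ for small $\epsilon>0$. So $K$ is thick. It is not convex, as it contains the points $x+\epsilon(\delta w\pm u)$ but not their midpoint.

Suppose that $a,b\in K$ are aligned for $\|\cdot\|_i$ and that $a+b\notin K$. Take $y\in Y_i(a+b)\subseteq Y_i(x)$ and $y'\in Y_i(x)\setminus\{y\}$. Since $y$ is norming for $a$ and $b$, the vector $g=y-y'\in\Delta(x)$ satisfies $\langle g,\cdot\rangle\ge0$ on $[a,b]$. Applying (6) to the orthogonal projections of $a$ and $b$ onto $P$, we obtain $\langle g,\delta w\pm u\rangle\ge0$, which contradicts (14). By Lemma A.1, $K$ is Capra-convex for both norms. ∎
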